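\documentclass{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,bm}
\usepackage[title]{appendix}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\tr}{^\intercal}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\argmax}{\operatorname*{arg\,max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Minimum Hellinger Distance Estimators\\ Trim Their Own Survey Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
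\maketitle

\begin{abstract}
One unit with a very small inclusion probability can dominate a survey estimate even if its response is unremarkable. The theory of the minimum Hellinger distance estimator (MHDE) for complex designs excludes such units and suggests truncating their weights. We determine what the estimator does when the weights are left alone. For Poisson sampling from a parametric superpopulation we obtain: (i) an expansion showing that the MHDE acts as a weighted MLE whose weights are smoothly trimmed at a level set by the bandwidth; (ii) a finite-sample risk bound with no moment condition on the weights; (iii) a bandwidth, computed from the inclusion probabilities, that attains the minimax rate for every design in exponential families on a bounded interval, and for power-law designs in the Normal and Gamma models; and (iv) the limit law when the sampled weights have tail index $1+\beta\in(1,2)$. As the bandwidth decreases, this law changes from stable, to infinitely divisible with finite variance, to Gaussian. At the transition the mean squared error has the optimal order $n^{-2\beta/(1+\beta)}$, whereas the weighted MLE and the weighted median of a Normal mean cannot do better than $n^{-\beta}$.
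\end{abstract}

\section{Introduction}

A survey record can be an outlier through its response or through its weight.
The second kind arises in sampling with probability proportional to size (PPS) whenever the size variable has substantial mass near zero, and it is usually handled by modifying the weights before estimation \citep{Chen2017}.

Kepplinger and Vidyashankar \citep{KV2025} address outlying responses.
They extend Beran's minimum Hellinger distance estimator (MHDE) \citep{Beran1977} to complex designs by fitting a parametric density to a Horvitz--Thompson (HT) kernel density estimator (KDE).
Their consistency theory assumes that all weights are at most a constant multiple of $N/n$, and their central limit theorem assumes that no unit dominates the design variance.
They suggest truncation to enforce the bound, as does the later work \citep{Wei2026} on ordinal data.

We ask whether the MHDE is also robust to outlying weights.
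It is, and the protection comes from the bandwidth $h$.
A unit that represents a fraction $V$ of the population adds a spike of mass $V$ and volume $h^d$ to the KDE.
Its effect on the Hellinger affinity is of order $V$ while the spike is lower than the density beneath it, but only of order $\sqrt{h^dV}$ once it is higher.
The square of $\sqrt{h^dV}$ is linear in the weight, and the HT weights have a fixed expected total under every design.
We turn this observation into an expansion, a minimax theorem and a description of the limit laws.

The closest earlier results concern explicit trimming or truncation of inverse probability weights \citep[e.g.,][]{Ionides2008}.
Khan and Tamer \citep{Khan2010} show that heavy-tailed weights can rule out root-$n$ rates.
Ma and Wang \citep{MaWang2020} find stable, infinitely divisible and Gaussian limits for a weighted mean, depending on the trimming threshold; see \citep{Heiler2021} for normalized weights and \citep{Avella2025} for quantiles.
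Our three regimes parallel those of \citep{MaWang2020}, but here no threshold is imposed, and the criterion is not a sum over units.
For means of bounded rewards, Ma, Zhu, Jiao and Wainwright \citep{MZJW2022} show that the minimax risk is obtained by balancing the mass of the heavily weighted part of the population against the variance from the rest.
Our rate expresses the same balance.
We show that it also governs parametric models, including some with unbounded scores, and that the unmodified MHDE attains it.
Finally, a bandwidth-dependent bias of the unweighted MHDE goes back to Tamura and Boos \citep{Tamura1986}.

Section~\ref{sec:method} defines the estimator, the trimmed weights and the bandwidth rule.
Section~\ref{sec:theory} states the results, and the longer proofs are in the appendices.

\subsection{Background}

For each $\gamma\in\mathbb N$ the population has $N=N_\gamma$ units, described by i.i.d.\ triples $(Y_i,\pi_i,\delta_i)$.
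The response $Y_i\in\R^d$ has density $g=f_{\theta_0}$ from a family $\{f_\theta:\theta\in\Theta\}$.
The inclusion probability $\pi_i\in(0,1]$ may depend on $Y_i$, and the indicator $\delta_i$ satisfies $\Pr(\delta_i=1\mid Y_i,\pi_i)=\pi_i$.
We observe all $(\pi_i,\delta_i)$, and $Y_i$ when $\delta_i=1$.
By the \emph{design} we mean the law of $\pi_i$, which may change with $\gamma$.
The main example is Poisson--PPS, $\pi_i=\min\{1,nZ_i/N\}$, with the size $Z_i$ normalized by its superpopulation mean instead of its population average.

\subsection{Notation}

We usually drop $\gamma$, and we drop $i$ for a generic unit.
Let
\[
V_i:=\frac{\delta_i}{N\pi_i},\qquad b:=h^d,\qquad K_h(y):=b^{-1}K(y/h),\qquad g_h:=K_h*g.
\]
Write $s_\theta:=\sqrt{f_\theta}$, with dots for derivatives in $\theta$, and $\dot s:=\dot s_{\theta_0}$.
On $\Y:=\{g>0\}$ the score is $u:=2\dot s/\sqrt g$, and the Fisher information is $\I:=\int uu\tr g$.
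Integrals involving $u$ are over $\Y$.
For interior $\theta_0$ we have $\dot s=0$ off $\Y$, since $s_\theta\ge0$.
The ordinary smoothing bias is measured by
\begin{equation}\label{eq:D}
D(h):=\Big|\int\dot s\sqrt{g_h}\Big|\le\frac12\int|u|\,|g_h-g|,
\end{equation}
where the inequality uses $\int\dot s\sqrt g=0$.

\section{Methodology}\label{sec:method}

The MHDE of \citep{KV2025} is any measurable maximizer
\[
\hat\theta\in\argmax_{\theta\in\Theta}\int s_\theta\sqrt T,
\qquad T(y):=\sum_{i=1}^N V_iK_h(y-Y_i).
\]
Dividing $T$ by $\sum_iV_i$, as is done there, does not change the maximizers.

To describe the estimator we introduce the \emph{trimmed weights}
\[
\widetilde V_i:=b\,g(Y_i)\,\Phi\Big(\frac{V_i}{b\,g(Y_i)}\Big),
\qquad
\Phi(x):=2\int\Big(\sqrt{1+xK(t)}-1\Big)\dx t .
\]
For the uniform kernel, $\Phi(x)=2(\sqrt{1+x}-1)$ is Lindsay's residual adjustment function for the Hellinger distance \citep{Lindsay1994}, applied here to the spike of a single unit.
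Since $x-\Phi(x)=\int(\sqrt{1+xK}-1)^2$, the kernels considered below satisfy
\begin{equation}\label{eq:Phi}
0\le\Phi(x)\le\min\{x,2\sqrt x\},\qquad x-\Phi(x)\le\|K\|_\infty x^2/4 .
\end{equation}
Thus weights well below $b\,g(Y_i)$ are almost unchanged, and larger weights enter through their square root.

The population mass affected by trimming at level $x>0$ is measured by
\[
\rho(x):=\E\min\Big\{1,\frac1{N\pi x}\Big\}.
\]
This function is continuous and nonincreasing, and $x\rho(x)$ is nondecreasing.
We define the \emph{design rate} $r\in(0,1]$ as the unique solution of
\[
\rho(r)=r .
\]
With the effective sample size $\neff:=N/\E\pi^{-1}$ we have $x\rho(x)\le1/\neff$.
Hence $r\le\neff^{-1/2}$, with equality if $N\pi\ge\neff^{1/2}>0$ almost surely.
The rate $r$ remains informative when $\E\pi^{-1}=\infty$.

\subsection{A Note on the Bandwidth}\label{sec:rule}

Let $\hat r$ be the solution of
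\[
\frac1N\sum_{i=1}^N\min\Big\{1,\frac1{N\pi_i\hat r}\Big\}=\hat r,
\]
and let $h^d$ be the largest integer power of $2$ not exceeding $\hat r$.
We call this the \emph{design bandwidth}.
It can be found by bisection before the sample is drawn, and it needs no estimate of a tail index.

\section{Theory}\label{sec:theory}

We first identify the weights that the MHDE effectively uses.
We then bound its risk and prove a matching lower bound.
Last, we derive its limit laws for weights of infinite variance.

\subsection{Implicit trimming}

Fix a continuous function $\Lambda:\R^d\to[3,\infty)$ such that $\Lambda(y')\le C\Lambda(y)$ whenever $\|y-y'\|_\infty\le1$.
It limits how strongly the large weights can concentrate on particular responses.
The true parameter ranges over a compact subset $\Theta_0$ of the interior of $\Theta$.

\begin{enumerate}[label=\textbf{A\arabic*},series=ass]
\item (Kernel).\label{a:kernel}
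$K$ is a bounded symmetric probability density supported in $[-\frac12,\frac12]^d$.

\item (Model).\label{a:model}
$\Theta\subset\R^p$ is compact and convex, and $\theta$ is identifiable.
For each $y$, the map $\theta\mapsto s_\theta(y)$ is twice continuously differentiable, and $s_\theta+|\dot s_\theta|+|\ddot s_\theta|\le e$ for a function $e$ with $\int e^2\Lambda<\infty$.
The densities are uniformly bounded.
For each $\theta_0\in\Theta_0$, the matrix $\I$ is nonsingular, $\Y$ is open and $g$ is continuous on $\Y$.

\item (Tails of the model).\label{a:tails}
There are $q\in[\frac12,1]$, $h_0\in(0,1]$ and $c,C>0$ such that, for all $\theta_0\in\Theta_0$ and $h\le h_0$,
\[
g_h\ge c\,g\qquad\text{and}\qquad\int|u|\,\Lambda\,g^{1-q}\le C .
\]

\item (Dependence).\label{a:dep}
$\Pr(\pi\le t\mid Y=y)\le\Lambda(y)\Pr(\pi\le t)$ for all $t$ and almost all $y\in\Y$.
\end{enumerate}

None of these restricts the marginal law of $\pi$.
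Assumptions~\ref{a:model} and~\ref{a:tails} hold, with any $q<1$ and $\Lambda$ of polynomial growth, for Normal families and for Gamma families with shape greater than one.
They hold with $q=1$ for minimal exponential families with Lipschitz sufficient statistics and Lebesgue base measure on a bounded interval.

The trimming level $b\,g(y)$ is lower in the tails of $g$.
We account for this through
\[
\bar\rho(x):=\sup_{0<t\le1}t^q\rho(tx).
\]
Since $\rho(tx)\le\min\{1,\rho(x)/t\}$, we have $\rho\le\bar\rho\le\rho^q$.

\begin{theorem}[Implicit trimming]\label{thm:trim}
Assume \ref{a:kernel}--\ref{a:dep}, fix $\theta_0\in\Theta_0$, and let $h\to0$ and $\rho(b)\to0$.
Put
\[
L_\gamma:=\I^{-1}\sum_{i=1}^N\widetilde V_i\,u(Y_i),
\]
and let $\theta_\gamma$ maximize the deterministic function $\int s_\theta\,\E\sqrt T$. Then
\begin{align}
\hat\theta-\theta_\gamma&=L_\gamma-\E L_\gamma+o_\Pr\big(\sqrt{b\rho(b)}\big),\label{eq:fluct}\\
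\theta_\gamma-\theta_0&=\E L_\gamma+o\big(\bar\rho(b)\big)+O\big(D(h)\big).\label{eq:bias}
\end{align}
If moreover $\bar\rho(b)+D(h)=o(r)$, the trimming is negligible:
\begin{equation}\label{eq:mle}
\hat\theta-\theta_0=\I^{-1}\sum_{i=1}^NV_i\,u(Y_i)+o_\Pr(r).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:trim}.
The sum in \eqref{eq:mle} is the linear term of the weighted MLE, and $L_\gamma$ is the same sum with trimmed weights.
Expansions \eqref{eq:fluct} and \eqref{eq:bias} remain valid when the sample contains spikes far higher than $g$, where a Taylor expansion of $\sqrt T$ around $\sqrt g$ fails.

\begin{remark}
When $q=1$ and $r=\neff^{-1/2}$, the condition $\bar\rho(b)=o(r)$ follows from $\sqrt{\neff}\,h^d\to\infty$.
This is the form of the bandwidth condition in \citep{KV2025}.
It can be read as a requirement that the trimming be switched off.
\end{remark}

\subsection{Risk and minimax optimality}

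For the risk bound, Assumption~\ref{a:dep} can be replaced by a condition on the model alone.

\begin{enumerate}[label=\textbf{A4$'$}]
\item (Bounded model).\label{a:bdd}
The set $\{f_\theta>0\}$ does not depend on $\theta\in\Theta$, the densities are uniformly bounded away from zero on it, and $e$ is bounded.
\end{enumerate}

\begin{theorem}[Finite-sample risk]\label{thm:risk}
Assume \ref{a:kernel}--\ref{a:tails} and either \ref{a:dep} or \ref{a:bdd}.
There are constants $C,h_1>0$, depending only on $K$, $\Lambda$ and the model, such that for all $N$, all designs, all $\theta_0\in\Theta_0$ and all $h\le h_1$,
\[
\E|\hat\theta-\theta_0|^2\le C\big\{b\rho(b)+\bar\rho(b)^2+D(h)^2\big\}.
\]
\end{theorem}

\begin{corollary}[Design bandwidth]\label{cor:rule}
Suppose in addition that $D(h)\le Ch^d$ for all $\theta_0\in\Theta_0$ and $h\le h_0$.
Then the MHDE with the design bandwidth satisfies
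\[
\E|\hat\theta-\theta_0|^2\le C'\bar\rho(r)^2\le C'r^{2q},
\]
with $C'$ independent of $N$, the design and $\theta_0\in\Theta_0$.
\end{corollary}

\begin{proof}
If $2r>h_1^d$, the claim holds because $\Theta$ is bounded and $\bar\rho(r)\ge r$.
Otherwise, consider $N^{-1}\sum_i\min\{1,(N\pi_ir)^{-1}\}$, an average of i.i.d.\ variables in $[0,1]$ with mean $r$.
If $\hat r\notin[r/2,2r]$, then by monotonicity this average is also outside $[r/2,2r]$.
By Chernoff's bound this has probability at most $2\exp(-Nr/8)$.
From $r=\rho(r)\ge\min\{1,(Nr)^{-1}\}$ we get $Nr\ge1/r$, so the probability is at most $Cr^2$.

On the complementary event, $b$ is one of the three powers of $2$ in $(r/4,2r]$.
Each satisfies $\rho(b)\le4r$, $\bar\rho(b)\le4\bar\rho(r)$ and $D(h)\le Cr$.
Add the three bounds from Theorem~\ref{thm:risk}.
\end{proof}

No estimator can improve on $r^2$, even if the design is known.

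\begin{theorem}[Lower bound]\label{thm:lower}
Assume \ref{a:model}.
Suppose $\Theta_0$ contains a nondegenerate segment on which the densities have a common support and
\[
\Big|\log\frac{f_\theta}{f_{\theta'}}\Big|\le C\Lambda\,|\theta-\theta'|,
\qquad
\int\frac{(f_\theta-f_{\theta'})^2}{f_\theta}\le C|\theta-\theta'|^2 .
\]
Then there is $c>0$ such that, for every $N$, every design and every estimator $\tilde\theta$,
\[
\sup\E|\tilde\theta-\theta_0|^2\ge c\,r^2 .
\]
The supremum is over $\theta_0\in\Theta_0$ and the joint laws of $(Y,\pi)$ that satisfy \ref{a:dep} and have $Y\sim f_{\theta_0}$ and the given design.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:risk}.

\begin{remark}[Where the bounds match]
The three examples above satisfy the hypothesis of Theorem~\ref{thm:lower} with $\Lambda(y)=3+|y|$ whenever $\Theta_0$ has interior points.
Use a short segment, in the location direction for the Normal and in the scale direction for the Gamma.
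By \eqref{eq:D}, $D(h)=O(h^2)$ for Normal families and $D(h)=O(h)$ for the other two.

For the exponential families on an interval, \ref{a:bdd} holds and $q=1$.
The MHDE with the design bandwidth is therefore minimax up to a constant for \emph{every} design and every $N$, with no restriction on the dependence between $Y$ and $\pi$.
For the Gamma families, and the Normal families with $d\le2$, its risk is $O(r^{2-\eta})$ for every design and every $\eta>0$.
For the power-law designs of the next subsection it has the exact order $r^2$, by \eqref{eq:orders}.
\end{remark}

\subsection{Limit laws for weights of infinite variance}

\begin{enumerate}[resume*=ass]
\item (Power-law PPS).\label{a:pps}
$\pi=\min\{1,nZ/N\}$, where $N\ge n\to\infty$, $Z>0$, and the law of $(Y,Z)$ is fixed.
There is $\beta\in(0,1)$ with $\beta\le q$ such that, for almost all $y\in\Y$,
\[
\sup_{z>0}\frac{\Pr(Z\le z\mid Y=y)}{z^{\beta}}\le C\Lambda(y),
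\qquad
\lim_{z\downarrow0}\frac{\Pr(Z\le z\mid Y=y)}{z^{\beta}}=\ell(y)>0 .
\]
\end{enumerate}

For example, $Y$ may be Normal and $Z$ may be $\exp(Y)$ times an independent Gamma variable of shape $\beta$, with $\Lambda(y)=3\exp|y|$.
Under \ref{a:pps} the weights of the sampled units have tail index $1+\beta$.
Since $\Pr(Z\le z)\ge c\min\{1,z^\beta\}$, Assumption~\ref{a:dep} holds with a multiple of $\Lambda$.
Define
\[
a_\gamma:=n^{-\beta/(1+\beta)},\qquad
\nu(\mathrm dx,\mathrm dy):=\beta x^{-2-\beta}\dx x\;\ell(y)g(y)\dx y\quad\text{on }(0,\infty)\times\Y,
\]
and, for $0<\lambda<\infty$,
\[
j_\lambda(x,y):=\lambda g(y)\,\Phi\Big(\frac x{\lambda g(y)}\Big)u(y),\qquad j_\infty(x,y):=x\,u(y).
\]
For $0<\lambda\le\infty$ let $\zeta_\lambda$ be the centered infinitely divisible vector with
\[
\log\E\exp(\ii\tau\tr\zeta_\lambda)=\int\big\{\exp(\ii\tau\tr j_\lambda)-1-\ii\tau\tr j_\lambda\big\}\dx\nu .
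\]
Finally, put
\begin{align*}
\mathbf B&:=\int(j_\infty-j_1)\dx\nu=\beta\int_0^\infty\frac{x-\Phi(x)}{x^{2+\beta}}\dx x\ \int u\,\ell\,g^{1-\beta},\\
\bm\Sigma&:=\int j_1j_1\tr\dx\nu=\beta\int_0^\infty\frac{\Phi(x)^2}{x^{2+\beta}}\dx x\ \int uu\tr\ell\,g^{2-\beta}.
\end{align*}
These are finite by \eqref{eq:Phi}, \ref{a:model} and \ref{a:tails}.

\begin{theorem}[Three regimes]\label{thm:limit}
Assume \ref{a:kernel}--\ref{a:tails} and \ref{a:pps}, and let $h\to0$ and $nb\to\infty$. Then
\begin{equation}\label{eq:orders}
\rho(b)\asymp\bar\rho(b)\asymp(nb)^{-\beta},\qquad r\asymp\bar\rho(r)\asymp a_\gamma,
\end{equation}
\begin{equation}\label{eq:B}
\theta_\gamma-\theta_0=-(nb)^{-\beta}\{\I^{-1}\mathbf B+o(1)\}+O(D(h)),
\end{equation}
and the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $b/a_\gamma\to\infty$ and $D(h)=o(a_\gamma)$, then
$(\hat\theta-\theta_0)/a_\gamma\Rightarrow\I^{-1}\zeta_\infty$.
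The limit is stable with index $1+\beta$.
\item If $b/a_\gamma\to\lambda\in(0,\infty)$, then
$(\hat\theta-\theta_\gamma)/a_\gamma\Rightarrow\I^{-1}\zeta_\lambda$.
The limit has no Gaussian part and has the finite covariance $\lambda^{1-\beta}\I^{-1}\bm\Sigma\I^{-1}$.
\item If $b/a_\gamma\to0$, then
\[
\sqrt{\frac n{(nb)^{1-\beta}}}\;(\hat\theta-\theta_\gamma)\Rightarrow N_p\big(\mathbf 0,\I^{-1}\bm\Sigma\I^{-1}\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limit}.

\begin{remark}[Only the middle regime is optimal]
In case (i), Fatou's lemma gives $\E|\hat\theta-\theta_0|^2/a_\gamma^2\to\infty$.
In case (iii), if $\mathbf B\ne0$ and $D(h)=O(b)$, the bias is of larger order than both $a_\gamma$ and the Gaussian fluctuation.
Intervals that ignore it then have vanishing coverage.
This happens even when $Z$ is independent of $Y$.
In the Normal scale model $\int u\,g^{1-\beta}>0$, so the scale is underestimated.
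\end{remark}

The last result compares the MHDE with two standard estimators on data that contain no outlying responses.

\begin{proposition}[Comparison]\label{prop:compare}
Let $f_\theta$ be the $N(\theta,1)$ density, with $\Theta=[-1,1]$ and $\theta_0=0$.
Assume \ref{a:kernel} and \ref{a:pps}, with $Z$ independent of $Y$.
\begin{enumerate}[label=(\alph*)]
\item The MHDE with the design bandwidth has mean squared error $O(n^{-2\beta/(1+\beta)})$.
The weighted MLE and the weighted median, projected on $\Theta$, have mean squared error at least $c\,n^{-\beta}$ for large $n$.
\item If $h=m/n$, where $m\to\infty$ and $m=o(n^{1/(1+\beta)})$, then $\sqrt{n/m^{1-\beta}}\;\hat\theta\Rightarrow N(0,\bm\Sigma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The first claim follows from Corollary~\ref{cor:rule} and \eqref{eq:orders}.
The events $A_i:=\{V_i>2,\ \sum_{k\ne i}V_k\le2\}$ are disjoint.
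By independence and Markov's inequality, their union has probability at least
\[
\tfrac12N\Pr(V>2)=\tfrac12\E[nZ;\,nZ<\tfrac12]\ge\tfrac18\Pr(\tfrac14<nZ<\tfrac12)\ge c\,n^{-\beta}.
\]
Condition on the weights.
On $A_i$ the weighted median is $Y_i$, and the weighted mean is centered Normal with variance at least $1/4$.
After projection on $\Theta$, both have conditional mean squared error bounded away from zero.

(b) The function $\E\sqrt T$ is even and $\dot s$ is odd, so $\int\dot s\,\E\sqrt T=0$.
By Lemmas~\ref{lem:local} and~\ref{lem:argmax}, $\theta_\gamma=0$ for large $\gamma$.
Apply Theorem~\ref{thm:limit}(iii).
\end{proof}

For $\beta=\frac12$, the two orders in (a) are $n^{-2/3}$ and $n^{-1/2}$.
In (b) the rate is arbitrarily close to $\sqrt n$.
This is compatible with Theorem~\ref{thm:lower}, whose least favorable laws make $\pi$ depend on $Y$.

\section{Discussion}

In a weighted sample the bandwidth of the MHDE is also a trimming threshold for the weights.
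The equivalence between the MHDE and the weighted MLE describes bandwidths at which the trimming is negligible.
With weights of infinite variance those bandwidths are suboptimal, and the best window volume $h^d$ has the same order as the minimax root mean squared error.

The square root is essential to the argument.
By Lemma~\ref{lem:local}, the criterion $\int s_\theta\sqrt T$ has variance $O(h^d)$ under every design.
For $\frac12<t<1$, the power affinity $\int g^{1-t}T^t$ is at least $V_1^t\int g^{1-t}K_h(\cdot-Y_1)^t$, which has infinite second moment under \ref{a:pps} when $\beta\le2t-1$.

Our results are limited to Poisson sampling, a correctly specified model and a compact parameter space, and the minimax constants are not sharp.
For $d\ge3$ the smoothing bias generally dominates at the design bandwidth.
We have not treated fixed-size designs, calibrated weights or bias-corrected intervals.

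\begin{appendices}

\section{Technical Lemmas}

For $t,x\ge0$, with $t>0$ in the second definition, let
\[
\Delta(t,x):=\sqrt{t+x}-\sqrt t,\qquad
\Psi(t,x):=\frac x{2\sqrt t}-\Delta(t,x)=\frac{\Delta(t,x)^2}{2\sqrt t}.
\]
Then
\begin{equation}\label{eq:Delta}
\Delta(t,x)^2\le x\min\{1,x/t\}.
\end{equation}
For $t,x>0$ we have $\partial_t\log\Delta(t,x)=-\frac12\{t(t+x)\}^{-1/2}\in[-\frac1{2t},0]$. Hence
\begin{equation}\label{eq:ratio}
\frac{\Delta(t,x)}{\Delta(t',x)}\ \text{ and }\ \frac{\Psi(t,x)}{\Psi(t',x)}\ \text{ lie between $1$ and }(t'/t)^{3/2}.
\end{equation}

\begin{lemma}[Square root of a sum]\label{lem:scalar}
Let $\xi,\xi_1,\dots,\xi_N$ be i.i.d.\ and nonnegative, with $\mu:=N\E\xi\in(0,\infty)$.
Put $T:=\sum_{i\le N}\xi_i$, $T':=\sum_{i<N}\xi_i$ and
\[
\varepsilon:=\mu^{-1}N\,\E\big[\xi\min\{1,\xi/\mu\}\big]\le1 .
\]
There is an absolute constant $C$ such that
\begin{enumerate}[label=(\alph*)]
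\item $\E(\sqrt T-\sqrt\mu)^2\le C\mu\varepsilon$ and $0\le\sqrt\mu-\E\sqrt T\le C\sqrt\mu\,\varepsilon$;
\item $N\E\{\Delta(T',\xi)-\Delta(\mu,\xi)\}^2\le C\mu\varepsilon^2$ and $N\E\Delta(T',\xi)^2\le C\mu\varepsilon$;
\item $\big|\E\sqrt T-\sqrt\mu+N\E\Psi(\mu,\xi)\big|\le C\sqrt\mu\,(\varepsilon^{3/2}+N^{-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling take $\mu=1$.
The convex function $x^2/(1+x)$ is at most $x\min\{1,x\}$, so Jensen's inequality gives $1/N\le2\varepsilon$.
For $1\le j\le N$ let
\[
T_j:=\sum_{i<j}\xi_i+\frac{N-j}N,
\]
so that $T_N=T'$. We first show that
\begin{equation}\label{eq:Tj}
\E(\sqrt T-1)^2\le C\varepsilon,\qquad\E(\sqrt{T_j}-1)^2\le C\varepsilon,\qquad\Pr(T_j<\tfrac12)\le C\varepsilon^2 .
\end{equation}

Let $m(x):=\min\{x^2,|x|\}$.
Then $(\sqrt t-1)^2\le m(t-1)$ and $m(x+x')\le4m(x)+4m(x')$.
For $k\le N$ write $\sum_{i\le k}(\xi_i-\E\xi_i)=A+A'$, where $A$ and $A'$ are the centered sums of the $\xi_i\1\{\xi_i\le1\}$ and of the $\xi_i\1\{\xi_i>1\}$.
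Then $\E m(A+A')\le4\E A^2+4\E|A'|\le8\varepsilon$.
Both $T-1$ and $T_j-1+1/N$ are sums of this form, which gives the first two bounds.

For the third we may assume $\varepsilon\le1/12$.
We have $T_j\ge\sum_{i<j}\min\{\xi_i,1\}+(N-j)/N$.
The right side has mean at least $1-N^{-1}-\varepsilon\ge3/4$, and the second moments of its random summands add up to at most $\varepsilon$.
Every $X\ge0$ satisfies $\E\exp(-tX)\le\exp(-t\E X+t^2\E X^2/2)$ for $t\ge0$.
Chernoff's method therefore gives $\Pr(T_j<\frac12)\le\exp\{-1/(32\varepsilon)\}\le C\varepsilon^2$.

(a) Use \eqref{eq:Tj} and $1-\E\sqrt T=\frac12\E(\sqrt T-1)^2$.

(b) By \eqref{eq:ratio}, for $t\ge\frac12$,
\begin{equation}\label{eq:lip}
\begin{split}
|\Delta(t,x)-\Delta(1,x)|&\le C|\sqrt t-1|\,\Delta(1,x),\\
|\Psi(t,x)-\Psi(1,x)|&\le C|\sqrt t-1|\,\Psi(1,x).
\end{split}
\end{equation}
For $t<\frac12$, both $\Delta(t,x)$ and $\Delta(1,x)$ lie in $[0,\sqrt x]$.
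Also $N\E\Delta(1,\xi)^2\le\varepsilon$ by \eqref{eq:Delta}.
By independence, the first quantity in (b) is at most $C\varepsilon\,\E(\sqrt{T'}-1)^2+\Pr(T'<\frac12)\le C\varepsilon^2$.
The second bound follows from the first by the triangle inequality.

(c) Replace the summands by their means one at a time, as in Lindeberg's method:
\[
\E\sqrt T-1=\sum_{j=1}^N\E H(T_j),\qquad H(t):=\E\Delta(t,\xi)-\Delta(t,1/N).
\]
By concavity, $-\Delta(t,1/N)\le H(t)\le0$.
Hence $|H(T_j)|\le\Delta(\frac{N-j}N,\frac1N)$, and these bounds sum to one.
The events $\{T_j<\frac12\}$ thus contribute at most $C\varepsilon^2$ in total.
For $t\ge\frac12$ the linear parts cancel, so
\[
H(t)=-\E\Psi(t,\xi)+\Psi(t,1/N)=-\E\Psi(t,\xi)+O(N^{-2}).
\]
By \eqref{eq:lip}, the sum $\sum_j\E[\Psi(T_j,\xi);T_j\ge\frac12]$ differs from $N\E\Psi(1,\xi)$ by at most
\[
N\E\Psi(1,\xi)\max_j\big\{C\,\E|\sqrt{T_j}-1|+\Pr(T_j<\tfrac12)\big\}\le C\varepsilon^{3/2}.\qedhere
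\]
\end{proof}

We apply this lemma at each $y$ to $\xi_i(y):=V_iK_h(y-Y_i)$, for which $\mu=g_h(y)$, and write $\varepsilon(y)$ for the resulting index.
If $g_h(y)=0$, then $T(y)=0$ almost surely, and we set $\varepsilon(y)=0$.
From now on $h\le h_0$, and $\rho$ and $\bar\rho$ without an argument are evaluated at $b$. Let
\[
\|\psi\|_\Lambda^2:=\int|\psi|^2\Lambda,\qquad\Omega(v):=\int e\,|v-\sqrt g| .
\]
The monotonicity properties of $\rho$ and the definition of $\bar\rho$ give
\begin{equation}\label{eq:potter}
\rho(b\mu)\le C\rho/\mu\quad\text{and}\quad\rho(b\mu)\le C\bar\rho/\mu^{q}\qquad\text{for }0<\mu\le\|g\|_\infty .
\end{equation}

\begin{lemma}[Local bounds and variance]\label{lem:local}
Assume \ref{a:kernel}--\ref{a:tails}.
For real $\psi\in L^2$, both $F=\int\psi\sqrt T$ and $F=\int\psi\,|\sqrt T-\sqrt g|$ satisfy
\begin{equation}\label{eq:var}
\Var F\le Cb\int\psi^2g_h\varepsilon .
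\end{equation}
Under \ref{a:dep} we also have
\begin{equation}\label{eq:eps}
g_h\varepsilon\le C\rho\Lambda\ \text{ on }\R^d,\qquad\sqrt{g_h}\,\varepsilon\le C\bar\rho\,\Lambda g^{1/2-q}\ \text{ on }\Y,
\end{equation}
and $\E\Omega(\sqrt T)\to0$ as $(h,\rho)\to0$, uniformly in $N$, $\theta_0\in\Theta_0$ and the joint law.
\end{lemma}

\begin{proof}
The Efron--Stein inequality \citep[Theorem~3.1]{BLM2013} states that $\Var F\le\sum_i\E(F-F_i)^2$ if $F$ is a square-integrable function of independent units and $F_i$ does not depend on unit $i$.
Let $F_i$ be computed from $T-\xi_i$.
Then $|F-F_i|\le\int|\psi|\,\Delta(T-\xi_i,\xi_i)$, and the integrand vanishes outside a cube of volume $b$.
By Cauchy--Schwarz,
\[
\Var F\le b\int\psi^2\,N\E\Delta(T-\xi_1,\xi_1)^2,
\]
and Lemma~\ref{lem:scalar}(b) gives \eqref{eq:var}.

Averaging over $\delta$ and using $K_h\le\|K\|_\infty/b$ and $\|K\|_\infty\ge1$, we get
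\begin{equation}\label{eq:epsraw}
g_h(y)\varepsilon(y)\le\|K\|_\infty\,\E\Big[K_h(y-Y)\min\Big\{1,\frac1{N\pi b\,g_h(y)}\Big\}\Big].
\end{equation}
The minimum is nonincreasing in $\pi$.
By \ref{a:dep}, its conditional mean given $Y$ is at most $\Lambda(Y)\rho(bg_h(y))$.
Thus $\varepsilon\le C\Lambda\,\rho(bg_h)$.
Now \eqref{eq:eps} follows from \eqref{eq:potter}, $g_h\ge cg$ and $q\ge\frac12$.

Finally, Lemma~\ref{lem:scalar}(a) gives $\E\Omega(\sqrt T)\le C(\int g_h\varepsilon)^{1/2}+C\|g_h-g\|_1^{1/2}$, and
\[
\int g_h\varepsilon\le\int\min\{g_h,C\rho\Lambda\}\le\|g_h-g\|_1+\int\min\{e^2,C\rho\Lambda\}.
\]
The last integral tends to zero with $\rho$ by dominated convergence.
Also $\|g_h-g\|_1\to0$ uniformly in $\theta_0$, because $\{f_\theta\}$ is compact in $L^1$.
\end{proof}

\begin{lemma}[Maximizers]\label{lem:argmax}
Assume \ref{a:model}.
For $v\in L^2$ let $\theta(v)$ maximize $\int s_\theta v$ over $\Theta$.
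As $\Omega(v)+\Omega(v')\to0$, uniformly in $\theta_0\in\Theta_0$, we have $\theta(v)\to\theta_0$ and
\[
\theta(v)-\theta(v')=\{4\I^{-1}+o(1)\}\int\dot s_{\theta(v')}\,(v-v').
\]
In particular, $\theta(v)-\theta_0=\{4\I^{-1}+o(1)\}\int\dot s\,v$.
\end{lemma}

\begin{proof}
We have $|\int s_\theta(v-\sqrt g)|\le\Omega(v)$ and $\int s_\theta\sqrt g=1-\frac12\|s_\theta-s_{\theta_0}\|_2^2$.
Hence $\|s_{\theta(v)}-s_{\theta_0}\|_2^2\le4\Omega(v)$.
The map $\theta\mapsto s_\theta$ is a continuous injection of a compact set into $L^2$, so its inverse is uniformly continuous.
Thus $\theta(v)$ and $\theta(v')$ tend to $\theta_0$ uniformly and are eventually interior critical points.

Differentiating $\int s_\theta^2=1$ twice gives $-\int\ddot s_{\theta_0}\sqrt g=\I/4$, and $\theta\mapsto\ddot s_\theta$ is uniformly continuous into $L^2$.
So $-\int\ddot s_\theta v=\I/4+o(1)$ on the segment from $\theta(v')$ to $\theta(v)$.
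Integrating along this segment gives $\int\dot s_{\theta(v')}v=\{\I/4+o(1)\}\{\theta(v)-\theta(v')\}$.
The expansion follows because $\int\dot s_{\theta(v')}v'=0$ and $\I^{-1}$ is bounded on $\Theta_0$.
For the last claim take $v'=\sqrt g$.
\end{proof}

\section{Proof of the Trimming Expansion}\label{app:trim}

We prove Theorem~\ref{thm:trim}, treating vectors coordinatewise.
Since $\rho\ge\min\{1,(Nb)^{-1}\}$ and $\rho\to0$, we eventually have $N^{-1}\le b\rho$.
By \eqref{eq:eps} and $g_h\ge cg$, we have $\varepsilon(y)\to0$ for each $y\in\Y$.

\paragraph*{Reduction to the score.}
Let $F:=\int\dot s\sqrt T$.
By Lemma~\ref{lem:local}, $\Omega(\E\sqrt T)\le\E\Omega(\sqrt T)\to0$, so Lemma~\ref{lem:argmax} applies to $\sqrt T$ and $\E\sqrt T$.
By \eqref{eq:var}, \eqref{eq:eps} and dominated convergence, $\Var F=O(b\rho)$ and
\[
\Var\int(\dot s_{\theta_\gamma}-\dot s)\sqrt T\le Cb\rho\,\|\dot s_{\theta_\gamma}-\dot s\|_\Lambda^2=o(b\rho).
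\]
Therefore
\begin{equation}\label{eq:red}
\hat\theta-\theta_\gamma=4\I^{-1}(F-\E F)+o_\Pr(\sqrt{b\rho}),\qquad
\theta_\gamma-\theta_0=\{4\I^{-1}+o(1)\}\E F .
\end{equation}

\paragraph*{Separating the units.}
For $\psi$ vanishing off $\Y$, define
\[
J_i(\psi):=\int\psi\,\Delta(g_h,\xi_i),\qquad M(\psi):=N\E\int\psi\,\Psi(g_h,\xi_1).
\]
Deleting unit $i$ changes $F-\sum_kJ_k(\dot s)$ by $\int\dot s\,\{\Delta(T-\xi_i,\xi_i)-\Delta(g_h,\xi_i)\}$.
The argument for \eqref{eq:var}, now with the first bound in Lemma~\ref{lem:scalar}(b), yields
\begin{equation}\label{eq:proj}
\Var\Big(F-\sum_iJ_i(\dot s)\Big)\le Cb\int|\dot s|^2g_h\varepsilon^2\le Cb\rho\int|\dot s|^2\Lambda\varepsilon=o(b\rho).
\end{equation}
Similarly, Lemma~\ref{lem:scalar}(c), \eqref{eq:eps} and \ref{a:tails} give
\begin{equation}\label{eq:mean}
\Big|\E F-\int\dot s\sqrt{g_h}+M(\dot s)\Big|\le C\bar\rho\int|u|\Lambda g^{1-q}\varepsilon^{1/2}+\frac CN=o(\bar\rho).
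\end{equation}
Both limits use dominated convergence.

\paragraph*{Freezing the background.}
Replace $\psi(y)$ and $g_h(y)$ by $\psi(Y_i)$ and $g(Y_i)$.
A change of variables gives
\begin{align*}
J_i^0(\psi)&:=\psi(Y_i)\int\Delta\big(g(Y_i),\xi_i(y)\big)\dx y=\frac{\psi(Y_i)}{2\sqrt{g(Y_i)}}\,\widetilde V_i,\\
M^0(\psi)&:=N\E\Big[\psi(Y)\int\Psi\big(g(Y),\xi(y)\big)\dx y\Big]=N\E\Big[\frac{\psi(Y)}{2\sqrt{g(Y)}}\,(V-\widetilde V)\Big].
\end{align*}
We claim that, for $\psi=\dot s$,
\begin{equation}\label{eq:freeze}
N\E|J_1(\psi)-J_1^0(\psi)|^2=o(b\rho),\qquad M(\psi)-M^0(\psi)=o(\bar\rho).
\end{equation}
By \eqref{eq:Delta} and \ref{a:dep},
\[
N\E\Delta(g_h,\xi)^2\le g_h\varepsilon,\qquad
N\E\Big[\int\Delta\big(g(Y),\xi(y)\big)^2\dx y\,\Big|\,Y\Big]\le C\Lambda(Y)\,\rho\big(bg(Y)\big).
\]
Combining these with \eqref{eq:potter}, \eqref{eq:eps} and Cauchy--Schwarz on a cube of volume $b$, we obtain
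\begin{equation}\label{eq:op}
\begin{split}
N\E|J_1(\psi)|^2+N\E|J_1^0(\psi)|^2&\le Cb\rho\,\|\psi\|_\Lambda^2,\\
|M(\psi)|+|M^0(\psi)|&\le C\bar\rho\int_\Y|\psi|\Lambda g^{1/2-q}.
\end{split}
\end{equation}
All four maps are linear in $\psi$, and both right sides are finite for $\psi=\dot s$.
Continuous functions with compact support in $\Y$ are dense for both norms.
It therefore suffices to prove \eqref{eq:freeze} for such a function $\psi$.

Let $A\subset\Y$ be a compact neighborhood of its support.
For small $h$, only units with $Y\in A$ contribute.
Uniformly over $y'\in A$ and $\|y-y'\|_\infty\le h/2$, we have $\psi(y)-\psi(y')\to0$ and $g_h(y)/g(y')\to1$.
Since \eqref{eq:ratio} is uniform in the height $x$ of the spike,
\[
|J_1(\psi)-J_1^0(\psi)|\le o(1)J_1^0(\1_A),\qquad|M(\psi)-M^0(\psi)|\le o(1)M^0(\1_A),
\]
with deterministic $o(1)$.
Together with \eqref{eq:op}, this proves \eqref{eq:freeze}.

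Now $4\I^{-1}\sum_iJ_i^0(\dot s)=L_\gamma$.
Also $-4\I^{-1}M^0(\dot s)=\E L_\gamma$, because $N\E[Vu(Y)]=\int ug=0$.
Substituting \eqref{eq:proj}, \eqref{eq:mean} and \eqref{eq:freeze} into \eqref{eq:red}, and using $M^0(\dot s)=O(\bar\rho)$, gives \eqref{eq:fluct} and \eqref{eq:bias}.

\paragraph*{Negligible trimming.}
For a function $w$ let $S(w):=\sum_iV_iw(Y_i)-\int wg$.
Split each summand according to whether $V_i\le r$.
By \ref{a:dep},
\[
N\E[V^2|w(Y)|^2;V\le r]\le r\rho(r)\int|w|^2\Lambda g,\qquad
N\E[V|w(Y)|;V>r]\le\rho(r)\int|w|\Lambda g .
\]
Since $\rho(r)=r$ and $\int\Lambda g<\infty$, it follows that $\E|S(w)|\le Cr\|w\|_{L^2(\Lambda g)}$.

On $\Y$ we have the identity
\[
\sqrt T=\sqrt{g_h}+\frac{T-g_h}{2\sqrt{g_h}}-\frac{(\sqrt T-\sqrt{g_h})^2}{2\sqrt{g_h}} .
\]
Put $W_h\psi:=K_h*\{\psi/(2\sqrt{g_h})\}$.
Lemma~\ref{lem:scalar}(a) and \eqref{eq:eps} then give $F=S(W_h\dot s)+O_\Pr(\bar\rho+D(h))$.
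By Jensen's inequality,
\[
\int|W_h\psi|^2\Lambda g\le\int_\Y\frac{|\psi|^2}{4g_h}\,K_h*(\Lambda g)\le C\|\psi\|_\Lambda^2 .
\]
For continuous $\psi$ with compact support in $\Y$, we have $W_h\psi\to\psi/(2\sqrt g)$ uniformly.
By density, $W_h\dot s\to u/4$ in $L^2(\Lambda g)$.
If $\bar\rho+D(h)=o(r)$, then $F=S(u)/4+o_\Pr(r)=O_\Pr(r)$, and Lemma~\ref{lem:argmax} gives \eqref{eq:mle}. \qed

\section{Proof of the Risk Bounds}\label{app:risk}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
We use three facts:
\[
\int e^2g_h\varepsilon\le C\rho,\qquad\int|\dot s|\sqrt{g_h}\,\varepsilon\le C\bar\rho,\qquad
\E\Omega(\sqrt T)\to0\ \text{ uniformly as }(h,\rho)\to0 .
\]
Under \ref{a:dep} they follow from Lemma~\ref{lem:local}.
Under \ref{a:bdd} we may take $e=0$ off $\Y$, and $g_h$ is bounded away from zero on $\Y$.
Integrating \eqref{eq:epsraw} then gives $\int_\Y g_h\varepsilon\le C\rho$.
This implies the first two facts because $e$ is bounded, and the third as in the proof of Lemma~\ref{lem:local}.

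By Lemma~\ref{lem:argmax} there is $\omega>0$ such that $|\hat\theta-\theta_0|\le C|F|$ on $\{\Omega(\sqrt T)\le\omega\}$, where $F=\int\dot s\sqrt T$.
Choose $h_1,\rho_1>0$ so that $\E\Omega(\sqrt T)\le\omega/2$ whenever $h\le h_1$ and $\rho\le\rho_1$.
If $\rho>\rho_1$, the theorem holds because $\Theta$ is bounded.
Otherwise, Chebyshev's inequality and \eqref{eq:var} give
\[
\Pr\{\Omega(\sqrt T)>\omega\}\le4\omega^{-2}\Var\,\Omega(\sqrt T)\le Cb\rho .
\]
Moreover $\E|F-\E F|^2\le Cb\rho$ by \eqref{eq:var}, and $|\E F|\le D(h)+C\bar\rho$ by Lemma~\ref{lem:scalar}(a).
The result follows from
\[
\E|\hat\theta-\theta_0|^2\le C\,\E|F|^2+(\operatorname{diam}\Theta)^2\,\Pr\{\Omega(\sqrt T)>\omega\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We place the difference between two densities mainly on the units that are rarely sampled.
Take $\theta_1,\theta_2$ on the segment with $|\theta_1-\theta_2|=\eta r$, where $\eta$ is a small constant.
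Write $f_j:=f_{\theta_j}$, $f:=\min\{f_1,f_2\}$ and $\tau:=1-\int f$.
Then $\tau\le\|s_{\theta_1}-s_{\theta_2}\|_2\le\|e\|_2\,\eta r\le r/2$ for small $\eta$.
Let
\[
w(\pi):=\frac1r\min\Big\{1,\frac1{N\pi r}\Big\}.
\]
Then $\E w=1$, $w\le1/r$ and $N\pi w\le r^{-2}$.
Under $P_j$, let $\pi$ have the given law, and let $Y$ have conditional density
\[
p_j(y\mid\pi):=\frac{1-\tau w(\pi)}{1-\tau}\,f(y)+w(\pi)\{f_j(y)-f(y)\}.
\]
This integrates to one, is at least $f/2$, and averages over $\pi$ to $f_j$.
For small $\eta$,
\[
\frac{p_j(y\mid\pi)}{f_j(y)}\le2+\frac1r\Big|\log\frac{f_1(y)}{f_2(y)}\Big|\le2+C\eta\Lambda(y)\le\Lambda(y),
\]
so both laws satisfy \ref{a:dep}.

The response is observed with probability $\pi$, and $p_1-p_2=w(\pi)(f_1-f_2)$.
The squared Hellinger distance $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$ is subadditive over independent units.
For the two laws of the observed data it is therefore at most
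\[
N\E\Big[\pi\int(\sqrt{p_1}-\sqrt{p_2})^2\Big]\le\E[N\pi w^2]\int\frac{(f_1-f_2)^2}{2f}\le r^{-2}\cdot C\eta^2r^2,
\]
where we used $1/f\le1/f_1+1/f_2$.
For small $\eta$ this is at most $1/4$, so the total variation distance is at most $1/2$.
By Le Cam's two-point argument \citep[Section~2.4]{Tsybakov2009}, every estimator then satisfies $P_j(|\tilde\theta-\theta_j|\ge\eta r/2)\ge1/4$ for some $j$.
Its maximal risk is at least $\eta^2r^2/16$.
\end{proof}

\section{Proof of the Limit Laws}\label{app:limit}

\begin{lemma}[Power-law averages]\label{lem:power}
Assume \ref{a:pps}.
Let $t=t_\gamma$ satisfy $nt\to\infty$, and put $X:=1/(N\pi t)$.
Suppose that, for each $y$, $G_\gamma(x,y)\to G(x,y)$ locally uniformly in $x>0$, with $G$ continuous in $x$.
Suppose also that
\[
|G_\gamma(x,y)|\le w_1(y)\min\{1,w_2(y)x\},\qquad\int w_1w_2^\beta\Lambda g<\infty .
\]
Then $(nt)^\beta\,\E G_\gamma(X,Y)\to\int x\,G(x,y)\,\nu(\mathrm dx,\mathrm dy)$.
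\end{lemma}

\begin{proof}
If $x\ge1/(Nt)$, then $\{X>x\}=\{Z<1/(ntx)\}$.
If $x<1/(Nt)$, then $(nt)^\beta\le x^{-\beta}$.
Thus $(nt)^\beta\Pr(X>x\mid Y=y)$ is at most $C\Lambda(y)x^{-\beta}$ for all $x>0$, and it converges to $\ell(y)x^{-\beta}$.

For fixed $y$, the rescaled conditional laws therefore converge vaguely on $(0,\infty)$ to $\ell(y)\beta x^{-1-\beta}\dx x$.
The tail bound shows that the regions $x<1/R$ and $x>R$ contribute $O(R^{\beta-1})$ and $O(R^{-\beta})$ to $(nt)^\beta\E[G_\gamma\mid Y=y]$, uniformly in $\gamma$.
This proves convergence for fixed $y$.
The tail bound also gives $(nt)^\beta\E[|G_\gamma|\mid Y=y]\le Cw_1w_2^\beta\Lambda$, so dominated convergence in $y$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Orders and bias.}
Lemma~\ref{lem:power} with $G=\min\{1,x\}$ gives
\[
\rho(t)\sim(nt)^{-\beta}(1-\beta)^{-1}\int\ell g\qquad\text{whenever }nt\to\infty .
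\]
Its proof also gives $\rho(t)\le C(nt)^{-\beta}$ for all $t>0$.
Since $q\ge\beta$, the same upper bound holds for $\bar\rho$.
As $(na_\gamma)^{-\beta}=a_\gamma$ and $\rho$ is monotone, \eqref{eq:orders} follows.

If $H(0,y)=0$, averaging over $\delta$ gives
\begin{equation}\label{eq:sizebias}
N\E H(V/t,Y)=t^{-1}\E[H(X,Y)/X].
\end{equation}
With $t=b$, this shows that $\I\,\E L_\gamma=-N\E[(V-\widetilde V)u(Y)]=-\E G(X,Y)$ for $G:=(j_\infty-j_1)/x$.
By \eqref{eq:Phi}, $|G|\le C|u|\min\{1,x/g\}$.
Also $\int|u|\Lambda g^{1-\beta}<\infty$ by \ref{a:tails}, because $g$ is bounded and $\beta\le q$.
Lemma~\ref{lem:power} and \eqref{eq:bias} give \eqref{eq:B}.

\emph{Reduction to one summand.}
Let $\sigma:=a_\gamma$ in cases (i) and (ii), and $\sigma:=\{(nb)^{1-\beta}/n\}^{1/2}$ in case (iii).
In case (i), $\bar\rho=o(r)$, so \eqref{eq:mle} applies, and we put $\eta_i:=V_iu(Y_i)/\sigma$.
In the other cases $\sqrt{b\rho}\asymp\sigma$, so we use \eqref{eq:fluct} and put $\eta_i:=\widetilde V_iu(Y_i)/\sigma$.
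It remains to find the limit of $\sum_i(\eta_i-\E\eta_i)$.

Fix $\tau\in\R^p$ and let $\kappa(z):=\exp(\ii\tau\tr z)-1-\ii\tau\tr z$, so that $|\kappa(z)|\le C\min\{|z|,|z|^2\}$.
We have $\E|\eta_1|\le C/(N\sigma)$ and $N\sigma^2\ge n\sigma^2\to\infty$.
Expanding the logarithm gives
\[
\log\E\exp\Big\{\ii\tau\tr\sum_i(\eta_i-\E\eta_i)\Big\}=N\E\kappa(\eta_1)+O\big(N(\E|\eta_1|)^2\big)=N\E\kappa(\eta_1)+o(1).
\]

\emph{Cases (i) and (ii).}
Here $\eta_1=j_{\lambda_\gamma}(V_1/a_\gamma,Y_1)$, with $\lambda_\gamma=\lambda=\infty$ in case (i) and $\lambda_\gamma=b/a_\gamma$ in case (ii).
By \eqref{eq:sizebias} with $t=a_\gamma$,
\[
N\E\kappa(\eta_1)=(na_\gamma)^\beta\,\E G_\gamma(X,Y),\qquad G_\gamma:=\kappa(j_{\lambda_\gamma})/x .
\]
Since $|j_{\lambda_\gamma}|\le x|u|$, we have $|G_\gamma|\le C|u|\min\{1,|u|x\}$.
Moreover $\int|u|^{1+\beta}\Lambda g\le C\int e^2\Lambda<\infty$.
By Lemma~\ref{lem:power}, the limit is $\int\kappa(j_\lambda)\dx\nu$, as required.
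Rescaling $x$ in $\nu$ shows that $\zeta_\infty$ is stable with index $1+\beta$, and that $\int j_\lambda j_\lambda\tr\dx\nu=\lambda^{1-\beta}\bm\Sigma$ for finite $\lambda$.

\emph{Case (iii).}
Here $\eta_1=\vartheta\,j_1(V_1/b,Y_1)$, where $\vartheta:=b/\sigma=(b/a_\gamma)^{(1+\beta)/2}\to0$ and $\vartheta^2/b=(nb)^\beta$.
By \eqref{eq:sizebias} with $t=b$,
\[
N\E\kappa(\eta_1)=(nb)^\beta\,\E G_\gamma(X,Y),\qquad
G_\gamma:=\frac{\kappa(\vartheta j_1)}{\vartheta^2x}\to-\frac{(\tau\tr j_1)^2}{2x}.
\]
By \eqref{eq:Phi}, $|G_\gamma|\le C|u|^2g\min\{1,x/g\}$, and $\int|u|^2\Lambda g^{2-\beta}<\infty$ by \ref{a:model}.
By Lemma~\ref{lem:power}, the limit is $-\frac12\tau\tr\bm\Sigma\tau$.
\end{proof}

\end{appendices}

\end{document}
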